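# Training Multi-Headed Attention and LoRA to Global Optimality in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention layers and Low Rank Adaptation (LoRA) lead to non-convex losses. On arbitrary data, the known guarantees for training them to within $\varepsilon$ of the global minimum need time exponential in $1/\varepsilon$. We prove that, for every fixed positive weight decay, ordinary SGD with random restarts needs only $\mathrm{poly}(1/\varepsilon)$ steps. The polynomial does not depend on the data dimension, the head dimension, the LoRA rank or the sample size, and the data need only be bounded. The same holds for all query and key matrices of a transformer of fixed depth. For one layer, a further algorithm runs in time polynomial in $\log(1/\varepsilon)$. We also show that tractability depends on the regularizer at the origin. Positive curvature there gives polynomial time, while the log-amplified and super-quadratic regularizers of recent convergence theory make training NP-hard.

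## 1. Introduction

An attention head compares the tokens of an input $X\in\mathbb R^{t\times d}$ through the scores $XW_QW_K^\top X^\top$ [VSP+17]. LoRA adapts a frozen matrix by adding a product $UV^\top$ of two thin matrices [HSW+22]. In both cases a product of trainable factors passes through a non-linearity, and the resulting loss is not convex.

Sun, Kumar, Frangi, Mukherjee and Sun [SKF+26] asked whether a stochastic algorithm can train these models with no structural assumption on the data or the model size. They add a radial penalty $\phi(|w|)$ growing faster than $|w|^2$, mainly $\phi(a)=a^2\log(1+a^2)$. For the regularized loss $F$ they prove convergence of the SDE
$$dw=-\nabla F(w)\,dt+\sqrt s\,dB. \tag{1.1}$$
Their Poincaré constant is free of the data and head dimensions, but their time to reach accuracy $\varepsilon$ is exponential in $1/\varepsilon$. This leaves two questions.

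> **Q1:** *On arbitrary data, can SGD reach the global minimum in $\mathrm{poly}(1/\varepsilon)$ steps, independently of the dimensions?*

> **Q2:** *Which regularizers allow this?*

### 1.1. Summary of Results

Fix the norm bounds, the numbers of heads and tokens, and a regularization strength $\lambda>0$, however small.

**Theorem 1.1 (Informal Statement of Polynomial-Time Training).** *Consider the query and key matrices of a transformer, or LoRA on a depth-2 net, with weight decay and any bounded data. Single-sample SGD with a constant step size, started from a small Gaussian initialization of boundedly many columns, reaches an $\varepsilon$-global minimizer in $\tilde O(1/\varepsilon)$ steps with probability at least $c\,\varepsilon^{k/2}$. The constants $c$ and $k$ are free of all dimensions and of the sample size.*

**Theorem 1.2 (Informal Statement of the Role of the Regularizer).** *If $\phi''(0)>0$, then multi-head attention can be trained to accuracy $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ stochastic gradient steps, even when the value matrices are trained too. If $\phi(a)=O(a^{2+\alpha})$ at the origin for some $\alpha>0$, then training one head to inverse-polynomial accuracy is NP-hard.*

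Thus $a^2\log(e+a^2)$ is tractable and $a^2\log(1+a^2)$ is not. These statements summarize Theorems 3.1–3.3 and 3.5. Theorem 3.4 reduces the dependence on $\varepsilon$ to a power of $\log(1/\varepsilon)$. Theorem 3.6 shows that noisy SGD attains the best possible exponent, up to an additive $3/2$, on a general class of non-convex functions.

The proofs do not use mixing. Each example sees the weights through a seminorm in which a standard Gaussian vector has bounded size. A random initialization is therefore close to the global minimizer in that seminorm with constant probability. For the same reason, the loss can cancel the curvature of weight decay in only boundedly many directions. Only in those directions does the initialization need accuracy $\sqrt\varepsilon$.

### 1.2. Literature Review

The analysis in [SKF+26] builds on [SSJ23] and on its application to depth-2 nets in [GM25]. General bounds for stochastic gradient Langevin dynamics appear in [RRT17], and dimension-free ones in [MSMS22]. In the non-convex case, all of these allow a running time exponential in the inverse temperature.

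Random restarts were analyzed in [ZLWJ15], which is the closest work in spirit. It trains norm-constrained halfspaces and nets on arbitrary data, in time polynomial in the input size and exponential in a power of $1/\varepsilon$. It also shows that polynomial dependence on $1/\varepsilon$ is impossible there unless $\mathrm{RP}=\mathrm{NP}$.

Polynomial guarantees are known under further structure. Examples are wide nets with a non-degenerate kernel [TGH+26], attention trained for linear regression [GSB26], and block-separable functions under learning-rate decay [OHK+26]. For nets with quadratic activations, [BP21] showed that the choice of regularizer affects tractability. To our knowledge, no dimension-free polynomial guarantee for softmax attention on arbitrary data was known.

#### 1.2.1. Review of the Techniques Used

Vavasis [Vav92] observed that quadratic programs with few negative eigenvalues can be approximated in polynomial time. Counting unstable directions by a trace, and the Lyapunov–Perron method, are standard for dissipative systems [Tem97]. That weight decay lowers the rank of attention is the subject of [KAO24]. Section 5 uses the tilting argument of large deviation theory, and our oracle lower bound is the hidden-bump construction of [NY83].

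#### 1.2.2. Organization

Section 2 defines the models and Section 3 states the results. Sections 4, 5 and 6 treat plain SGD, noisy SGD and hardness. Appendix A verifies our hypotheses for the models. Appendices B and C prove Theorems 3.4 and 3.6.

## 2. Mathematical Setup

We write $|\cdot|$ for Euclidean and Frobenius norms, and $g$ for a standard Gaussian vector. Examples $z$ are drawn independently from an arbitrary distribution, for instance the uniform one on $n$ training examples. The factor weights are $w=(w_1,\dots,w_H)$, where $w_j=(U_j,V_j)$ is a pair of matrices with $r$ columns.

**Definition 2.1 (Multi-Head Attention).** For $z=(X,Y)$ with $X,Y\in\mathbb R^{t\times d}$, let
$$S_j=\operatorname{RowSoftMax}(\gamma XU_jV_j^\top X^\top),\qquad \ell=\tfrac12\Big|Y-\sum_{j=1}^H S_jX(W_v+b_j)\Big|^2,$$
where $|X|,|Y|,\|W_v\|_{\rm op},|\gamma|\le B$. The values are *fixed* if $b=0$, and *trained* if the matrices $b_j\in\mathbb R^{d\times d}$ are additional weights.

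With fixed values and $\gamma$ proportional to $d^{-1/2}$, this is the model of [SKF+26]. We do not need $\gamma$ to shrink with $d$.

**Definition 2.2 (Depth-2 Net under LoRA).** For $z=(x,y)$ and $H=1$, let
$$\ell=\tfrac12\big(y-a^\top\sigma((W_0+\gamma UV^\top)x)\big)^2.$$
Here $W_0\in\mathbb R^{p\times d}$ is arbitrary and $|x|,|y|,|\gamma|,\|a\|_1\le B$. The activation $\sigma$ is $C^3$, and it and its first three derivatives are bounded by $B$.

**Definition 2.3 (Deep Transformer).** Distribute the $H$ heads among layers, with at least one in each. Let $X_0=X$. For a head $j$ in layer $l$, put
$$S_j=\operatorname{RowSoftMax}\big(X_{l-1}(W_j+\gamma U_jV_j^\top)X_{l-1}^\top\big),\qquad X_l=\Phi_l\big(X_{l-1},(S_j)_{j\text{ in layer }l}\big).$$
The loss is $\ell=\frac12|Y-X_{\rm last}|^2$. The matrices $W_j$ and maps $\Phi_l$ are frozen. We require $|X|,|Y|,|\gamma|,\|W_j\|_{\rm op}\le B$ and $\|D^i\Phi_l(u)\|_{\rm op}\le B(1+|u|)^B$ for $0\le i\le4$.

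The maps $\Phi_l$ may contain value and output matrices, residual connections, the normalization $x/\sqrt{1+|x|^2}$, and feed-forward nets of any width. It suffices that the matrices have bounded spectral norms and that the activations vanish at $0$ and have four bounded derivatives.

**Definition 2.4 (Regularized Loss).** With $\theta=(w,b)$ and $L(\theta)=\mathbb E\,\ell(\theta;z)$, let
$$F_\phi(\theta)=L(\theta)+\frac\lambda2\sum_j\phi(|w_j|)+\frac\lambda2|b|^2.$$
The block $b$ may be absent. Weight decay is the case $\phi(a)=a^2$, and then we write $F=L+\frac\lambda2|\theta|^2$. An *$\varepsilon$-minimizer* is a point whose value is within $\varepsilon$ of the infimum.

- The profile $\phi$ is *curved* if it is $C^2$, $\phi'(0)=0$, $\phi''(0)>0$, $\phi'>0$ on $(0,\infty)$, and $\phi(a)\to\infty$ as $a\to\infty$.
- It is *flat* if it is non-decreasing, $\phi(0)=0$, $\phi>0$ on $(0,\infty)$, and $\phi(a)=O(a^{2+\alpha})$ as $a\to0$ for some $\alpha>0$.

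Both profiles singled out in [SKF+26], $a^2\log(1+a^2)$ and $a^{2+\alpha}$, are flat. Our analysis of SGD uses only the following property of the models.

**Definition 2.5 (Regular Loss).** Let $\Lambda,q\ge1$. A non-negative $C^3$ loss $\ell(w,b;z)$, convex in $b$, is *$(\Lambda,q)$-regular* if there are seminorms $\nu_z$ on the $w$-space, measurable in $z$, such that $\mathbb E_g\,\nu_z(g)^2\le1$ and
$$\big|D^i\ell(\theta;z)[\theta_1,\dots,\theta_i]\big|\le\Lambda\,(1+[\theta]_z)^q\,[\theta_1]_z\cdots[\theta_i]_z\qquad(0\le i\le3).$$
Here $[(w,b)]_z=\nu_z(w)+|b|$.

**Constants.** In statements on regular losses, constants depend only on $\Lambda,q,\lambda$ and a radius $R$, if one is named. In statements on the models, they depend only on $B,H,t,\lambda,\phi$. They never depend on the distribution, on $n,d,p,r$, or on $\varepsilon$. The constant $C$ may change from line to line.

**Lemma 2.6 (The Models Are Regular).** *Let $\phi$ be curved. For each of the three models there is a constant $r_0$ such that $F_\phi$ has a global minimizer $\theta^\star$, with $|\theta^\star|\le C$, whose factors vanish outside their first $r_0$ columns. Restricted to such factors, the loss is $(\Lambda,q)$-regular for constants $\Lambda,q$.*

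The proof is in Appendix A. Our algorithms start the other columns at zero and add no noise to them. Their gradients then vanish, so they stay at zero.

We use two Gaussian facts.

**(G1)** If $g'$ is centered Gaussian with covariance $\preceq I$, then $\mathbb E\,\nu_z(g')^m\le\mathbb E\,\nu_z(g)^m$ for $m\ge1$, by Jensen's inequality. Taking $g'$ of rank one and $m=2$ gives $\nu_z\le|\cdot|$. Gaussian concentration then gives $\mathbb E\,\nu_z(g')^m\le C_m$.

**(G2)** If $K=-K$, then $\mathbb P(g\in K+v)\ge e^{-|v|^2/2}\,\mathbb P(g\in K)$. This follows from $\cosh\ge1$.

## 3. Main Results

Our first result concerns SGD with no injected noise.

**Theorem 3.1 (Plain SGD Finds the Global Minimum with Polynomial Probability).** *Let $\ell$ be a regular loss on $\mathbb R^D$ with no block $b$. There are constants $\sigma_0,C,k>0$ such that the following holds. Let*
$$\varepsilon\le\frac1C,\qquad \log\frac C\varepsilon\le\tau\le\varepsilon^{-1/2},\qquad \eta=\frac{\varepsilon}{C\tau},\qquad T=\Big\lceil\frac\tau{\lambda\eta}\Big\rceil.$$
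*Draw $w^0\sim N(0,\sigma_0^2I)$ and iterate*
$$w^{i+1}=w^i-\eta\big(\nabla\ell(w^i;z_i)+\lambda w^i\big).$$
*With probability at least $e^{-C}\varepsilon^{k/2}$, the point $w^T-(1-\lambda\eta)^Tw^0$ is an $\varepsilon$-minimizer of $F$. If $\tau\ge\log(CD/\varepsilon)$, the same holds for the last iterate $w^T$.*

The minimizer need not be isolated or non-degenerate. For general profiles and trained values we use noisy SGD with a decaying learning rate. With $\lambda=1$ and $\theta^0=0$, it reads
$$\begin{aligned}
w^i&=w^{i-1}-\tfrac1i\big(\nabla_w\ell(\theta^{i-1};z_i)+w^{i-1}-g_i\big),\\
b^i&=\Pi_R\Big[b^{i-1}-\tfrac1i\big(\nabla_b\ell(\theta^{i-1};z_i)+b^{i-1}\big)\Big].
\end{aligned}\tag{3.1}$$
The $g_i$ are independent standard Gaussians, and $\Pi_R$ projects onto the ball of radius $R$. The first line is a stochastic-gradient Euler step for (1.1), with time step and temperature both equal to $1/i$. The output is $\hat\theta=(\hat w,b^T)$, where the injected noise is removed:
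$$\hat w=w^T-\frac1T\sum_{i\le T}g_i=-\frac1T\sum_{i\le T}\nabla_w\ell(\theta^{i-1};z_i).$$

**Theorem 3.2 (Noisy SGD Finds Every Critical Point).** *Let $\ell$ be regular and $\lambda=1$. Suppose $|\theta^\circ|\le R$, $\nabla_bF(\theta^\circ)=0$ and $|\nabla_wF(\theta^\circ)|\le T^{-1/2}$. Then*
$$\mathbb P\big(|\hat\theta-\theta^\circ|^2\le C/T\big)\ge(2T)^{-C}.$$

**Theorem 3.3 (Polynomial-Time Training of Attention, LoRA and Transformers).** *Take any model of Definitions 2.1–2.3, any $\lambda>0$, any curved $\phi$ and any $\varepsilon\in(0,1)$. Restarted stochastic gradient descent finds an $\varepsilon$-minimizer of $F_\phi$, with probability at least $2/3$, from $(C/\varepsilon)^C$ single-example evaluations of $\ell$ and $\nabla\ell$. For weight decay and fixed values, the runs can be those of plain SGD.*

For weight decay in Definitions 2.1 and 2.2, the proofs give an exponent polynomial in $B,H,t$ and $1/\lambda$. If we go beyond SGD, the cost becomes polynomial in the number of digits of accuracy.

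**Theorem 3.4 (Training to High Precision).** *Consider weight decay and $n$ training examples. Take Definition 2.1, with fixed or trained values, or Definition 2.2 with $\sigma$ holomorphic and bounded by $B$ on $\{|\operatorname{Im}u|<1/B\}$. A randomized algorithm finds an $\varepsilon$-minimizer of $F$, with probability at least $2/3$, using*
$$\mathrm{poly}(\text{input size})\cdot C\log^C(2/\varepsilon)$$
*arithmetic operations and evaluations of $\exp,\sigma,\sigma',\sigma''$.*

Curvature at the origin cannot be dropped.

**Theorem 3.5 (Flat Regularizers Make Attention NP-Hard).** *Fix $\lambda>0$ and a flat $\phi$. Take Definition 2.1 with fixed values, $H=r=1$, $t=B=2$, and $\gamma=d^{-1/2}$ or $\gamma=1$. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized algorithm finds an $\varepsilon$-minimizer of $F_\phi$ with probability $2/3$ in time $\mathrm{poly}(n,d,1/\varepsilon)$.*

So no algorithm can replace the exponential bound of [SKF+26] by a polynomial one for its own attention loss, unless $\mathrm{RP}=\mathrm{NP}$.

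Finally, we identify the exponent on a general class. For $\kappa>1$, let $\mathcal F_\kappa$ consist of the functions $F=L+\frac12|w|^2$, in any dimension, that have a global minimizer in the unit ball, have $\kappa$-Lipschitz $\nabla L$, and satisfy
$$\mathbb E\,|\nabla L(w+\rho g)-\nabla L(w)|^2\le\kappa^2\rho^2\qquad\text{for all }w\text{ and }\rho>0.$$

**Theorem 3.6 (Noisy SGD Has a Nearly Optimal Exponent).** *On $\mathcal F_\kappa$, restarts of (3.1) with exact gradients find an $\varepsilon$-minimizer with probability $2/3$ from $\varepsilon^{-\kappa^2/2-1-o(1)}$ queries to $F$ and $\nabla F$. Every randomized algorithm needs $\Omega(\varepsilon^{-(\kappa^2-1)/2})$ queries.*

## 4. Proof of Global Convergence of Plain SGD

Dividing $\ell$ by $\lambda$ only rescales $\eta$, $F$ and the constants, so we take $\lambda=1$. Define the seminorm
$$\|w\|=\big(\mathbb E_z\,\nu_z(w)^{2q+2}\big)^{1/(2q+2)}.$$
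By (G1), $\|w\|\le|w|$, and $\mathbb E\|g'\|^2\le C$ for every centered Gaussian $g'$ with covariance $\preceq I$.

**Lemma 4.1 (Few Soft Directions).** *Let $|\theta^\circ|\le R$. If $\langle\theta,\nabla^2F(\theta^\circ)\theta\rangle\le\frac23|\theta|^2$ on a subspace $E$, then $\dim E\le k$ for a constant $k\geq 1$.*

*Proof.* For $\theta=(w,b)$, regularity and convexity in $b$ give
$$\langle\theta,\nabla^2L(\theta^\circ)\theta\rangle\ge-C\|w\|^2-C\|w\||b|\ge-C'\|w\|^2-\tfrac16|b|^2.$$
On $E$ the left side is at most $-\frac13|\theta|^2$, so $|\theta|^2\le6C'\|w\|^2$. Take expectations with $\theta$ standard Gaussian on $E$. ∎

*Proof of Theorem 3.1.* Steps 1 and 2 construct gradient descent trajectories that converge to a global minimizer. Step 3 shows that the initialization can land near one of them, and Step 4 shows that SGD follows it.

**(Step 1: Local Estimates.)** Let $w^\star$ be a global minimizer. Then $|w^\star|^2\le2F(0)\le2\Lambda$. Put
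$$J=\nabla^2L(w^\star),\qquad \mathcal N(e)=\nabla L(w^\star+e)-\nabla L(w^\star)-Je.$$
Regularity and Hölder's inequality give a constant $C_1\ge1$ such that, whenever $\|e\|\le1$,
$$\begin{gathered}
|Je|\le C_1\|e\|,\qquad |\mathcal N(e)|\le C_1\|e\|^2,\\
\|\nabla^2L(w^\star+e)-J\|_{\rm op}\le C_1\|e\|,\qquad \mathbb E_z|\nabla\ell(w^\star+e;z)|^2\le C_1.
\end{gathered}\tag{4.1}$$
These bounds hold however large $|e|$ is.

The Hessian $A=I+J$ satisfies $0\preceq A\preceq(1+C_1)I$. Let $E$ be the span of its eigenvectors with eigenvalues below $1/2$, so that $\dim E\le k$. Let $P$ and $P^\perp$ be the projections onto $E$ and $E^\perp$. Set
$$\delta=\frac1{32C_1},\qquad\rho=\frac\delta{16C_1},\qquad\omega=1-\frac\eta2.$$
We may assume $\eta\le1/(2+2C_1)$. Note that $1-\eta\le\omega^2$.

**(Step 2: Trajectories That Converge to $w^\star$.)** Fix $h\in E^\perp$ with $\|h\|\le\rho$. We seek a gradient descent trajectory of $F$ of the form
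$$\bar w^i=w^\star+e_i,\qquad e_i=(1-\eta)^ih+u_i.$$
The condition on $u$ is
$$u_{i+1}=(I-\eta A)u_i-\eta f_i,\qquad f_i=(1-\eta)^iJh+\mathcal N(e_i).\tag{4.2}$$
On sequences with $|u|_\omega:=\sup_i\omega^{-i}|u_i|\le\delta$, define
$$(\mathcal Tu)_i=-\eta\sum_{0\le j<i}(I-\eta A)^{i-1-j}P^\perp f_j+\eta\sum_{j\ge i}(I-\eta A)^{i-1-j}Pf_j.$$
The eigenvalues of $I-\eta A$ lie in $[0,\omega]$ on $E^\perp$ and in $(\omega,1]$ on $E$. So in both sums the operator applied to $f_j$ has norm at most $\omega^{i-1-j}$. Moreover,
$$\eta\sum_{j\ge0}\omega^{i-1-j}\omega^{2j}=2\omega^{i-1}\le4\omega^i.$$
Since $\|e_i\|\le2\delta\omega^i$, (4.1) gives, for two sequences $u,u'$,
$$|f_i|\le(C_1\rho+4C_1\delta^2)\omega^{2i}\le\tfrac\delta4\omega^{2i},\qquad |f_i-f_i'|\le2C_1\delta\,\omega^{2i}|u-u'|_\omega.$$
Hence $\mathcal T$ preserves the ball of radius $\delta$ and contracts it by a factor $1/4$. Its fixed point solves (4.2), depends continuously on $h$, and satisfies
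$$u_0\in E,\qquad |u_i|\le\delta\omega^i.$$

**(Step 3: The Initialization Lands Near a Trajectory.)** Let $a=c\sqrt\varepsilon$, where $c\le\delta$ is a small constant. Put
$$K=\{h\in E^\perp:\ \|h\|\le\rho,\ |h|\le2\sigma_0\sqrt D\}.$$
For a small constant $\sigma_0\le1$, Markov's inequality gives $\mathbb P(P^\perp w^0\in K)\ge1/2$. By (G2), the vector $h=P^\perp(w^0-w^\star)$ lies in $K$ with probability at least $\frac12e^{-\Lambda/\sigma_0^2}$.

For the trajectory attached to this $h$,
$$w^0-\bar w^0=Pw^0-\big(Pw^\star+u_0(h)\big).$$
The vector $Pw^0$ is independent of $h$ and is Gaussian in dimension at most $k$. The vector in parentheses has bounded norm. Bounding the Gaussian density from below on a ball of radius $a/4$ gives
$$\mathbb P\big(h\in K,\ |w^0-\bar w^0|\le a/4\big)\ge e^{-C}a^k.\tag{4.3}$$

**(Step 4: SGD Follows the Trajectory.)** Condition on an initialization in the event (4.3). Let $v_i=w^i-\bar w^i$, and let $\iota$ be the first time that $|v_i|>a$. For $i<\iota$,
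$$v_{i+1}=(I-\eta A_i)v_i-\eta\zeta_i.$$
Here $A_i$ is the average of $\nabla^2F$ on the segment from $\bar w^i$ to $w^i$. Given the past, the sampling noise $\zeta_i$ has mean zero and second moment at most $C_1$. Since $A\succeq0$, (4.1) gives
$$\|I-\eta A_i\|_{\rm op}\le1+\alpha_i,\qquad\alpha_i=\eta C_1(2\delta\omega^i+a).$$
As $\eta T\le2\tau$ and $a\tau\le c$, we have $\sum_{i<T}\alpha_i\le4C_1\delta+2C_1c\le\frac12$. Iterating
$$\mathbb E|v_{(i+1)\wedge\iota}|^2\le(1+\alpha_i)^2\,\mathbb E|v_{i\wedge\iota}|^2+C_1\eta^2$$
therefore yields
$$\mathbb E|v_{T\wedge\iota}|^2\le3\big(a^2/16+2C_1\eta\tau\big)\le a^2/2,$$
provided the constant in $\eta=\varepsilon/(C\tau)$ is large. So $\iota>T$ with probability at least $1/2$.

**(Step 5: The Output.)** On this event,
$$w^T-w^\star=(1-\eta)^Th+u_T+v_T,\qquad|v_T|\le a,\qquad \omega^T\le e^{-\tau/2}\le a.$$
The vector $h-w^0=-w^\star-u_0-v_0$ has bounded norm. Hence $w^T-(1-\eta)^Tw^0$ is within $C_2a$ of $w^\star$, with $C_2$ independent of $c$. If $\tau\ge\log(D/a^2)$, then $(1-\eta)^T|h|\le2a$, and the same conclusion holds for $w^T$.

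Finally, $\nabla F(w^\star)=0$ and the Hessian is bounded near $w^\star$. So these points are $\varepsilon$-minimizers once $c$ is small. ∎

## 5. Proof of Global Convergence of Noisy SGD

For probability measures $\mathbb Q,\mathbb P$ and an event $\mathcal A$, the data processing inequality gives
$$\mathbb P(\mathcal A)\ge\exp\Big(-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\mathcal A)}\Big).\tag{5.1}$$

*Proof of Theorem 3.2.*

**(Step 1: Tilting the Noise.)** Put
$$\Delta_i=\nabla_w\ell(\theta^{i-1};z_i)-\nabla_w\ell(\theta^\circ;z_i).$$
This is determined before $g_i$ is drawn. Let $\mathbb Q$ be the law under which the examples are drawn as before and $g_i=\Delta_i+g_i'$, with $g_i'$ independent standard Gaussians. By the chain rule,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12\sum_{i\le T}\mathbb E_{\mathbb Q}|\Delta_i|^2.\tag{5.2}$$
All expectations below are under $\mathbb Q$. Summing (3.1) gives
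$$w^i-w^\circ=\frac1i\sum_{j\le i}(g_j'-\zeta_j),\qquad \hat w-w^\circ=-\frac1T\sum_{i\le T}(\zeta_i+\Delta_i),\tag{5.3}$$
where $\zeta_j=\nabla_w\ell(\theta^\circ;z_j)+w^\circ$.

The $\zeta_j$ are independent and bounded, and their mean has norm at most $T^{-1/2}$. By the bounded differences inequality, the norm of their average over $j\le i$ has $m$-th moment at most $C_mi^{-m/2}$. Since $z_i$ is independent of $w^{i-1}$, (G1) now shows that
$$x_i=\nu_{z_i}(w^{i-1}-w^\circ)\quad\text{satisfies}\quad\mathbb E\,x_i^m\le C_mi^{-m/2}\qquad(1\le i\le T).\tag{5.4}$$

**(Step 2: The Convex Block.)** Let $\beta_i=\mathbb E|b^i-b^\circ|^2$. Since $F$ is $1$-strongly convex in $b$,
$$\langle\nabla_bF(w,b),b-b^\circ\rangle\ge\tfrac34|b-b^\circ|^2-|\nabla_bF(w,b^\circ)|^2.$$
By regularity and (5.4), $\mathbb E|\nabla_bF(w^{i-1},b^\circ)|^2\le C/i$, and the stochastic gradient in $b$ has bounded second moment. The projection does not increase the distance to $b^\circ$, so
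$$\beta_i\le\Big(1-\frac3{2i}\Big)\beta_{i-1}+\frac C{i^2}.$$
Induction from $\beta_1\le4R^2$ gives $\beta_i\le C/i$.

**(Step 3: The Cost of the Tilt.)** Regularity gives
$$|\Delta_i|\le C(1+x_i)^q\big(x_i+|b^{i-1}-b^\circ|\big).$$
Since $|b^{i-1}-b^\circ|\le2R$, Steps 1 and 2 imply $\mathbb E|\Delta_i|^2\le C/i$. So (5.2) is at most $C\log(2T)$. By (5.3) and Minkowski's inequality, $\mathbb E|\hat\theta-\theta^\circ|^2\le C/T$. Markov's inequality and (5.1) finish the proof. ∎

*Proof of Theorem 3.3.* Restrict to the first $r_0$ columns and take $\theta^\star$ from Lemma 2.6. We first show that one run of length at most $(C/\varepsilon)^C$ returns an $\varepsilon/2$-minimizer with probability at least $(\varepsilon/C)^C$. For weight decay and fixed values, this is Theorem 3.1.

In general, put
$$\lambda_j^\star=\frac{\lambda\,\phi'(|w_j^\star|)}{2|w_j^\star|},\tag{5.5}$$
read as $\lambda\phi''(0)/2$ if $w_j^\star=0$. As $\phi$ is curved and $\theta^\star$ is bounded, these numbers lie in a known interval $[1/C,C]$. Stationarity reads
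$$\nabla_{w_j}L(\theta^\star)=-\lambda_j^\star w_j^\star,\qquad\nabla_bL(\theta^\star)=-\lambda b^\star.$$

In each run, draw $\lambda_1,\dots,\lambda_H$ uniformly from that interval. Run (3.1) in the variables $\sqrt{\lambda_j}\,w_j$ and $\sqrt\lambda\,b$, with a large constant $R$. By (G1), the loss stays regular in these variables. At $\theta^\star$, the gradient of the new objective vanishes in $b$, and its $j$-th block is $(\lambda_j-\lambda_j^\star)w_j^\star/\sqrt{\lambda_j}$. So the hypothesis of Theorem 3.2 holds with probability at least $(C\sqrt T)^{-H}$.

It follows that $|\hat\theta-\theta^\star|^2\le C/T$ with probability at least $(2T)^{-C}$. The Hessian of $F_\phi$ is bounded on bounded sets, because that of $\phi(|w_j|)$ has eigenvalues $\phi''(|w_j|)$ and $\phi'(|w_j|)/|w_j|$. Thus $T=\lceil C/\varepsilon\rceil$ suffices.

Now make $N=(C/\varepsilon)^C$ runs and discard outputs of norm above a large constant. The loss is bounded at the remaining ones. By Hoeffding's inequality, $C\varepsilon^{-2}\log N$ fresh examples estimate all their values to within $\varepsilon/4$, with probability at least $9/10$. Return the best. ∎

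## 6. Proof of Hardness for Flat Regularizers

*Proof of Theorem 3.5.*

**(Step 1: The Instance.)** We reduce from monotone 1-in-3 SAT, which is NP-complete [Sch78]. Number the variables $2,\dots,d$, padding so that $d$ is a large perfect square. For each clause $c$, let $a_c\in\{0,1\}^d$ indicate its three variables and the coordinate $1$. The formula is satisfiable exactly when some $\chi\in\{\pm1\}^d$ has $\langle a_c,\chi\rangle=0$ for all $c$.

Let $W_v=I/d$. To a unit vector $x$ and $y\in\{0,1\}$, associate the example $X=(x,-x)^\top$, $Y=yX/d$. For query and key vectors $u,v\in\mathbb R^d$, direct computation gives
$$SX=\tanh(\gamma\langle x,u\rangle\langle x,v\rangle)\,X.$$
Use the $n$ examples given by $(x,y)=(e_j,1)$ for $j\le d$ and $(x,y)=(a_c/2,0)$ for each clause. With $f=(1-\tanh)^2$,
$$nd^2L(u,v)=\sum_jf(\gamma u_jv_j)+\sum_c\tanh^2\big(\gamma\langle a_c,u\rangle\langle a_c,v\rangle/4\big).$$
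On $[-\frac14,\frac14]$ we have $f'\le-1$ and $f''\ge\frac12$. Also $f'(0)=-2$.

Suppose that a solution $\chi$ exists. Let $(u,v)$ be an $\varepsilon$-minimizer with $\varepsilon=n^{-K'}$, for a large constant $K'$. We show that $\operatorname{sign}(u)$ is a solution.

**(Step 2: The Scale of a Near-Minimizer.)** Let $s_0=n^{-K}$. As $\phi$ is flat, for a large constant $K$ we have
$$F_\phi(\sqrt{s_0}\chi,\sqrt{s_0}\chi)-F_\phi(0)\le-\frac{\gamma s_0}{nd}+C(ds_0)^{1+\alpha/2}\le-\frac{\gamma s_0}{2nd}.$$
Take $K'$ so large that $\varepsilon\le\gamma s_0/(4nd)$. Then
$$F_\phi(u,v)\le F_\phi(0)-\frac{\gamma s_0}{4nd}.\tag{6.1}$$
Since $F_\phi(0)\le d^{-2}$ and $\phi(1/2)>0$, this forces $|(u,v)|\le1/2$ for large $d$.

Put $s=(|u|^2+|v|^2)/(2d)$. The tangent line of $f$ at $0$ gives $F_\phi(u,v)\ge F_\phi(0)-2\gamma s/(nd)$. With (6.1), this shows $s\ge s_0/8$.

**(Step 3: Rounding.)** The point $(\sqrt s\chi,\sqrt s\chi)$ has the same penalty as $(u,v)$, and there $nd^2L=d\,f(\gamma s)$. Expand $f$ at $\gamma s$ and use $\sum_j(u_jv_j-s)=-\frac12|u-v|^2$. This gives
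$$\frac\gamma2|u-v|^2+\frac{\gamma^2}4\sum_j(u_jv_j-s)^2+\sum_c\tanh^2\big(\gamma\langle a_c,u\rangle\langle a_c,v\rangle/4\big)\le nd^2\varepsilon.$$
Both $s$ and $\gamma$ are at least inverse-polynomial in $n$, with exponents independent of $K'$. So for large $K'$, uniformly in $j$ and $c$,
$$|u-v|=o(\sqrt s),\qquad u_jv_j=s+o(s),\qquad\langle a_c,u\rangle\langle a_c,v\rangle=o(s).$$
Hence $u_j/\sqrt s=\pm1+o(1)$ and $\langle a_c,u\rangle=o(\sqrt s)$. The integers $\langle a_c,\operatorname{sign}(u)\rangle$ therefore vanish. A proposed solution can be checked, so a polynomial-time algorithm would give $\mathrm{RP}=\mathrm{NP}$. ∎

## 7. Conclusion

At any fixed weight decay, restarted SGD trains attention and LoRA to global optimality on arbitrary bounded data, in a dimension-free polynomial number of steps. Growth of the regularizer at infinity, which gives the Villani conditions in [SKF+26], does not suffice for polynomial time. Curvature at the origin does.

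The guarantee concerns the best of many runs. Its exponent grows with $1/\lambda$ and with the number of heads, so it does not predict practical running times. We have not treated deep transformers whose value and feed-forward matrices are also trained. Finding the best exponent for attention itself is also open.

## Appendix A. Proof of Lemma 2.6

**(Step 1: Minimizers Have Bounded Rank.)** Since $L\ge0$, $L(0)\le C$ and $\phi\to\infty$, a global minimizer $\theta^\star$ exists and has bounded norm.

Regard $L$ as a function of $b$ and the products $U_jV_j^\top$. This function does not involve $r$, and its arguments at $\theta^\star$ have bounded Frobenius norms. By the chain rule, its gradient $G_j$ in the $j$-th product satisfies $|G_j|\le C$. With $\lambda_j^\star\ge1/C$ as in (5.5), stationarity gives
$$G_jV_j=-\lambda_j^\star U_j,\qquad G_j^\top U_j=-\lambda_j^\star V_j.$$
So $G_jG_j^\top U_j=(\lambda_j^\star)^2U_j$, and
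$$\operatorname{rank}U_j\le|G_j|^2/(\lambda_j^\star)^2\le r_0.$$
Choose an orthogonal matrix $O_j$ such that $U_jO_j$ vanishes outside its first $r_0$ columns. By the second stationarity equation, so does $V_jO_j$. Replacing $(U_j,V_j)$ by $(U_jO_j,V_jO_j)$ leaves $F_\phi$ unchanged.

From now on $r\le r_0$, and $c>0$ is a constant small enough to ensure $\mathbb E\,\nu_z(g)^2\le1$.

**(Step 2: Attention.)** Take $\nu_z(w)=c\,|(XU_j,XV_j)_{j\le H}|$. Then $\mathbb E\,\nu_z(g)^2\le2c^2Hr_0B^2$. The loss is obtained from $(XU_j,XV_j)_j$ and $b$ by bounded affine and bilinear maps and the softmax, whose derivatives are bounded. This gives the required polynomial bounds. The loss is a convex quadratic in $b$.

**(Step 3: LoRA.)** Let $U_{i\cdot}$ be the rows of $U$, let $\xi=V^\top x$, and take
$$\nu_z(w)=c\Big(\sum_i|a_i|\,|U_{i\cdot}|^3\Big)^{1/3}+c\,|\xi|.$$
Jensen's inequality and $\|a\|_1\le B$ bound its Gaussian second moment independently of $p$ and $d$.

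The prediction is $\sum_ia_i\,\sigma((W_0x)_i+\gamma\langle U_{i\cdot},\xi\rangle)$. A derivative of order at most three of its $i$-th term is a sum of boundedly many products. Each product contains every direction once, and contains at most three factors that are $i$-th rows of $U$ or of the directions. Hölder's inequality for the weights $|a_i|$ gives the required bounds for the prediction, and hence for the loss.

**(Step 4: Deep Transformers.)** Let $\mathcal S\subset\mathbb R^{Ht^2}$ be the compact convex set of $H$-tuples of row-stochastic matrices. For $S\in\mathcal S$, let $\Xi_j(S)$ be the input to head $j$ when the attention matrices are prescribed to be $S$. It does not involve $w$, and it depends only on heads in earlier layers. Its derivatives of order at most four are bounded on $\mathcal S$. Take
$$\nu_z(w)=c\max_{j,\ |\alpha|\le3}\ \sup_{S\in\mathcal S}\Big(|\partial^\alpha\Xi_j(S)\,U_j|+|\partial^\alpha\Xi_j(S)\,V_j|\Big).$$

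At $w=g$, each of the boundedly many matrix entries here is a centered Gaussian process on $\mathcal S$. Its variance is bounded, and its increments have standard deviation at most $C|S-S'|$. Dudley's entropy bound and Gaussian concentration [LT91] bound the second moment of its supremum by a constant.

The map $(S,w)\mapsto(\Xi_j(S)U_j,\Xi_j(S)V_j)$ is linear in $w$. Its $S$-derivatives of order at most three are bounded by $C\nu_z(w)$. The true attention matrices satisfy the recursion
$$S_j=\operatorname{RowSoftMax}\big(\Xi_jW_j\Xi_j^\top+\gamma(\Xi_jU_j)(\Xi_jV_j)^\top\big).$$
By the chain rule and induction on the layer, $w\mapsto S_j$ obeys the derivative bounds of Definition 2.5. The loss is a function of $S$ with bounded derivatives, so it obeys them too. ∎

## Appendix B. Proof of Theorem 3.4

Take $\lambda=1$, restrict to the first $r_0$ columns, and let $\theta^\star$ be a global minimizer.

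**(Step 1: Holomorphy.)** Around each real point of bounded norm, $F$ extends to a holomorphic function bounded by $C$ on a complex Euclidean ball of radius $1/C$. For attention, the scores on such a ball have imaginary parts at most $1$ in absolute value. Each softmax denominator then has modulus at least $\cos1$ times the sum of the moduli of its terms. For LoRA, the pre-activations stay in the strip.

Cauchy's estimates give a constant $\rho>0$ such that, within complex distance $2\rho$ of such a point, $\nabla^2F$ changes by at most $1/16$ in operator norm.

**(Step 2: Localization.)** Choose a constant $\delta\le\rho/(4\sqrt k)$ such that $|\nabla F|\le\rho/8$ within distance $\delta$ of $\theta^\star$. By Theorem 3.2, a run of constant length gives $|\hat\theta-\theta^\star|\le\delta$ with constant probability. Assume this event.

Compute a real symmetric matrix $A$, with its spectral decomposition, such that $\|A-\nabla^2F(\hat\theta)\|_{\rm op}\le1/16$. Let $E$ be the span of its eigenvectors with eigenvalues below $1/2$. By Lemma 4.1, $\dim E\le k$.

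**(Step 3: Reduction to $k$ Variables.)** For complex $x\in E$ and $y\in E^\perp$ of norm at most $\rho$, put
$$\Gamma_x(y)=y-(A|_{E^\perp})^{-1}P^\perp\nabla F(\hat\theta+x+y).$$
The inverse has norm at most $2$, so $\Gamma_x$ is $\frac14$-Lipschitz. Since $P^\perp Ax=0$, also $|\Gamma_x(0)|\le\rho/2$. Thus $\Gamma_x$ has a unique fixed point $y(x)$ in the ball. It is holomorphic in $x$ and real for real $x$, and the iterates converge to it geometrically.

Let $G(x)=F(\hat\theta+x+y(x))$. Then $G\ge\min F$ at real points. Equality holds at $x^\star=P(\theta^\star-\hat\theta)$, because $P^\perp(\theta^\star-\hat\theta)$ is a fixed point of $\Gamma_{x^\star}$. It therefore suffices to minimize $G$ on the cube $[-\delta,\delta]^{\dim E}$.

**(Step 4: Polynomial Approximation.)** The function $G$ is holomorphic and bounded for $|x|<\rho$, and the cube lies in $\{|x|\le\rho/4\}$. So its Taylor polynomial of degree $N$ has error at most $C4^{-N}$ on the cube.

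Tensor Chebyshev interpolation of degree $N$ in each variable has norm at most $(N+1)^k$. Take $N=\lceil C\log(2/\varepsilon)\rceil$, and evaluate $G$ at the at most $(N+1)^k$ nodes by $C\log(2/\varepsilon)$ iterations of $\Gamma_x$. After rounding, we obtain a polynomial within $\varepsilon/4$ of $G$ on the cube, whose coefficients have $C\log(2/\varepsilon)$ bits.

For a fixed number of variables, feasibility of polynomial inequalities is decidable in time polynomial in their number, degrees and bit lengths [Ren92]. Bisection on the value and on the coordinates therefore finds an $\varepsilon/4$-minimizer $x$ of this polynomial in time $C\log^C(2/\varepsilon)$. A sufficiently accurate approximation of $\hat\theta+x+y(x)$ is then an $\varepsilon$-minimizer of $F$.

Repeat the procedure a constant number of times, stopping any attempt that exceeds this time bound, and return the best point. ∎

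## Appendix C. Proof of Theorem 3.6

**(Step 1: Upper Bound.)** Use the tilt of Section 5, with $w^\circ$ a global minimizer in the unit ball. Now $\zeta_i=0$, so under $\mathbb Q$ we have $w^i-w^\circ\sim N(0,I/i)$. Hence
$$\mathbb E|\Delta_1|^2\le\kappa^2,\qquad\mathbb E|\Delta_i|^2\le\frac{\kappa^2}{i-1}\quad(i\ge2).$$
By (5.2) and (5.3),
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{\kappa^2}2(2+\log T),\qquad \mathbb E\big[F(\hat w)-\min F\big]\le\frac{1+\kappa}2\cdot\frac{9\kappa^2}T\le\frac{9\kappa^3}T.$$
Take $T=\lceil9\kappa^3\varepsilon^{-1}\log(1/\varepsilon)\rceil$. A run succeeds with $\mathbb Q$-probability $1-o(1)$. By (5.1), it succeeds with $\mathbb P$-probability at least $\varepsilon^{\kappa^2/2+o(1)}$. Restarting and keeping the best output gives the bound.

**(Step 2: Lower Bound.)** Work in dimension $m=\lceil\kappa^2\rceil-1$, so that $\kappa/\sqrt m>1$. Let $F_0(w)=\frac12(|w|-1)_+^2$. The gradient of $F_0-\frac12|w|^2$ is minus the projection onto the unit ball, and so is $1$-Lipschitz.

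The unit ball contains $M=\Omega(\varepsilon^{-m/2})$ disjoint balls of radius $C_\kappa\sqrt\varepsilon$. Choose one uniformly at random, and subtract from $F_0$ a smooth bump of height $2\varepsilon$ supported in it. For large $C_\kappa$, the resulting $\nabla L$ is $\kappa/\sqrt m$-Lipschitz, so the function belongs to $\mathcal F_\kappa$.

Every $\varepsilon$-minimizer lies in the chosen ball, and queries outside it see only $F_0$. An algorithm making $Q$ queries therefore succeeds with probability at most $(Q+1)/M$. Since $m\ge\kappa^2-1$, the bound follows. ∎
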